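# Near-Optimal Ranking under Unknown Rank-Dependent Coarsening: The Case of Densely Spread Plackett-Luce Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many observations are needed to order $K$ items when each observation lists the items on a random set of ranks of a Plackett-Luce ranking, and neither these ranks nor their distribution are revealed. We assume that the weights fill a bounded interval without large gaps, that a constant share of the observed pairs of ranks avoids the bottom of the ranking, and that the sample size is polynomial in $K$. We give a polynomial-time method that is agnostic of the coarsening and prove two results, for large $K$ and up to polylogarithmic factors. First, for pairwise observations, the method recovers the exact ranking on *every* such instance from as few observations as an oracle that knows the coarsening. Second, for evenly spaced weights and lists of any length, its normalized Kendall risk is at most $\sqrt{K/M}+K/(M\gamma^2)$. Here $M$ is the expected total length of the lists and $\gamma$ is a normalized mean distance between observed ranks. For lists of fixed length, up to a small constant fraction of $K$, this rate is minimax until exact recovery sets in at $M\approx K^3/\gamma^2$.

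## 1. Introduction

The statistical limits of rank aggregation are well understood when the compared items are selected independently of the preferences. Minimax rates are known for Plackett-Luce (PL) parameters (Hajek et al., 2014) and for the full ranking in the Bradley-Terry-Luce model (Chen et al., 2022). So is the sample complexity of a Mallows model on subsets of items (Fotakis et al., 2021).

Ahmadi Fahandar et al. (2017) proposed a model without this independence. Under *rank-dependent coarsening*, a hidden set of positions determines which items are observed. They asked how far learning can succeed for methods that know nothing about the coarsening. For PL rankings reduced to pairs, they proved that Copeland ranking and feedback arc set (FAS) methods are consistent. Their experiments also indicated that learning becomes harder as the observed ranks move closer together.

We know of no finite-sample theory for this model. Work on rank breaking identifies position weights that give consistent parameter estimates and bounds the resulting errors (Azari Soufiani et al., 2014; Khetan & Oh, 2016; Zhao & Xia, 2018), but there the learner chooses the weights. Optimal methods for permuted isotonic matrices (Pilliat et al., 2023) need the expected observations to be monotone in the strength of an item. This fails here, since a middle rank can favor items of middling strength.

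We give a quantitative answer under the assumptions of Section 3.3. These require densely spread weights in a bounded range, a constant share of rank pairs away from the bottom, and polynomial sample sizes. For large $K$ and up to polylogarithmic factors, a single method (Section 4) has two optimality properties (Section 5).

- **Knowing the coarsening does not help for exact recovery from pairs.** On each instance, the method matches an oracle that is given the coarsening and all weights, up to an exchange of two items (Theorem 6).
- **The method attains the minimax Kendall risk for evenly spaced weights.** Its risk is at most $\sqrt{K/M}+K/(M\gamma^2)$ (Theorem 8). Below the threshold for exact recovery, this is optimal for every fixed list length up to a small constant fraction of $K$ (Theorem 10). The first term is the rate under unbiased sampling, and the distance between the observed ranks affects only the second.

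The gain over the methods known to be consistent can be large. For top-2 data and evenly spaced weights, they need order $K^6$ observations, whereas ours needs about $K^3$.

The reason is that the *identity* of the observed items can be far more informative than their order. This information has no known direction, since an item may appear often because it is strong, weak or average. We obtain the direction from comparisons between well-separated items, and then use the identities to order items that are close.

## 2. Preliminaries and Notation

Items are indexed by $[K]=\{1,\dots,K\}$, and $\pi(k)$ is the position of item $k$ in the ranking $\pi$. An incomplete ranking $\tau$ is an ordered list of $|\tau|$ items. Let $d(\hat\pi,\pi)$ be the fraction of the $\binom K2$ pairs on which two rankings disagree. Diaconis & Graham (1977) showed that

$$\tfrac12\|\hat\pi-\pi\|_1\le \tbinom K2\, d(\hat\pi,\pi)\le\|\hat\pi-\pi\|_1. \tag{1}$$

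We fix a constant $B\ge10$ and put $\ell=\log K$. All statements are for $K\ge K_0(B)$. The letters $c,C$ denote positive constants that depend only on $B$, as do the constants in $O(\cdot)$ and $\asymp$. The letter $\kappa$ denotes an absolute constant. All of these may change between occurrences. We write $x\lesssim y$ for $x\le \ell^\kappa y$. Unmarked norms are Euclidean or spectral.

## 3. Setting and Problems

### 3.1. The Plackett-Luce Model

Given distinct weights $\theta_k>0$, let $T_1,\dots,T_K$ be independent exponential *clocks* with rates $\theta_k$. Sorting the items by increasing clock gives a PL ranking:

$$\boldsymbol{pl}_\theta(\pi)=\prod_{p=1}^K\frac{\theta_{\pi^{-1}(p)}}{S_p},\qquad S_p=\sum_{k:\,\pi(k)\ge p}\theta_k .$$

The target $\pi^*$ sorts the items by decreasing weight.

We use two exchange formulas. If $\pi(i)=r<r'=\pi(j)$ and $\pi'$ is $\pi$ with $i$ and $j$ exchanged, then

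$$\frac{\boldsymbol{pl}_\theta(\pi')}{\boldsymbol{pl}_\theta(\pi)}=\prod_{p=r+1}^{r'}\frac{S_p}{S_p+\theta_i-\theta_j}. \tag{2}$$

If $\theta^{i,j}$ is $\theta$ with entries $i$ and $j$ exchanged, then the likelihood ratio of the clocks under $\theta^{i,j}$ and $\theta$ is

$$\exp\big(-(\theta_j-\theta_i)(T_i-T_j)\big). \tag{3}$$

### 3.2. The Data Generating Process

A set of ranks $A\subseteq[K]$ with $|A|\ge2$ is drawn from an unknown distribution $\lambda$, independently of $\pi$. The observation $\tau$ lists the items on these ranks in order, and $A$ is not shown. We receive $N$ independent observations and put

$$L=\mathbb E|A|,\qquad M=NL,\qquad \varepsilon=\sqrt{K/M}.$$

The coarsening induces a probability distribution on pairs of ranks,

$$\lambda_{r,r'}=\frac2L\,\mathbb E\,\frac{\mathbb I(r,r'\in A)}{|A|-1},\qquad r<r'.$$

For $i\ne j$, let

$$q_{i,j}=\sum_{r<r'}\lambda_{r,r'}\,P\big(\pi(i)=r,\ \pi(j)=r'\big),\qquad W_{i,j}=K^2q_{i,j},$$

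and set $W_{i,i}=0$. For pairwise observations ($|A|=2$), $q_{i,j}$ is the probability of observing $i\succ j$.

### 3.3. Assumptions

- **(A1)** The weights span an interval $\mathcal X\subseteq[1,B]$ of length at least $1/B$. Consecutive weights differ by at most $h=B\ell/K$.
- **(A2)** $\sum_{r<r'\le(1-1/B)K}\lambda_{r,r'}\ge1/B$.
- **(A3)** $N\le K^B$.

Assumption (A1) permits arbitrarily small gaps. For suitable $B$, it holds with high probability for independent weights whose density is bounded below on a fixed compact interval in $[1,\infty)$ and vanishes elsewhere. We call the weights *evenly spaced* if, in addition, all consecutive gaps lie in $[1/(BK),B/K]$. This is the regularity condition of Chen et al. (2022) for a bounded range.

Assumption (A2) covers unbiased sampling, top-$k$ lists for every $k\ge2$, and every distribution on subsets of the first 90% of the ranks. No smoothness of $\lambda$ is required. It excludes, for example, pairs that always contain the last rank.

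The *mean rank distance* is

$$\gamma=\sum_{r<r'\le(1-1/B)K}\lambda_{r,r'}\,\frac{r'-r}{K}\ \ge\ \frac1{BK}. \tag{4}$$

### 3.4. Problems

As an illustration, take top-2 observations and evenly spaced weights with sum $S$. Then

$$q_{i,j}=\frac{\theta_i\theta_j}{S(S-\theta_i)}. \tag{5}$$

Two neighbors in $\pi^*$ meet with probability of order $K^{-2}$, and $q_{i,j}/q_{j,i}=1+O(K^{-2})$. For $K^2\ll N\ll K^6$, their majority is therefore strictly wrong with probability tending to $1/2$. In that event FAS cannot return $\pi^*$, and Copeland can do so only by breaking a tie favorably. Yet a learner who knows the coarsening can count first places, and succeeds with about $K^3$ observations.

This raises two questions:

- Exact recovery: Can an agnostic method always match a learner who knows the coarsening?
- Approximate recovery: What is the smallest possible Kendall risk, and how does it depend on the coarsening?

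## 4. The Rank Aggregation Method

We call the method *Anchored Copeland* (ACP). It uses the thresholds

$$\sigma=\ell^5K\varepsilon,\qquad\eta=\ell^9\varepsilon .$$

If $\varepsilon>\ell^{-2}$, it returns an arbitrary ranking.

We describe the method for known $L$. If list lengths vary, Chernoff's bound shows that a held-out half of the sample determines $L$ within a factor 2, except with probability $e^{-c\ell^4}$. Using this estimate amounts to changing $\sigma$ and $\eta$ by bounded factors, which the proofs allow.

### 4.1. Denoising

For a list $\tau$, let $X(\tau)_{i,j}=1/(|\tau|-1)$ if $i$ precedes $j$ in $\tau$, and $0$ otherwise. Then $\mathbb EX=LW/(2K^2)$.

We run $\lceil\ell^2\rceil$ rounds. Each uses three fresh batches of $n=\lfloor N/(3\lceil\ell^2\rceil)\rfloor$ lists.

1. Split the items into sets $I$ and $J$ by fair coin flips.
2. For $b=1,2,3$, let $Y_b$ be the $I\times J$ block of $\frac{2K^2}{nL}\sum_{\tau\in\text{batch }b}X(\tau)$.
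3. Set all singular values of $Y_1$ that are at most $\sigma$ to zero, and let $Z$ be the pseudo-inverse of the result.

The estimate $\hat W_{i,j}$ is the median of $(Y_2ZY_3)_{i,j}$ over the rounds with $i\in I$ and $j\in J$ (zero if there are none). Related skeleton formulas were used for entrywise matrix estimation by Shah et al. (2020) and Stojanovic et al. (2024).

### 4.2. Anchored Comparisons

Write $i\gg j$ if $\hat W_{i,j}-\hat W_{j,i}>2\eta$. When deciding a pair $\{i,j\}$, the distance from $b\in\{i,j\}$ to a third item $a$ is

$$\max_{k\notin\{a,i,j\}}\max\big\{|\hat W_{a,k}-\hat W_{b,k}|,\ |\hat W_{k,a}-\hat W_{k,b}|\big\}.$$

The first applicable rule decides the pair.

1. If $i\gg j$ or $j\gg i$, follow this relation.
2. If some items $a$ satisfy $a\gg i$ and $a\gg j$, choose one that is $\gg$-minimal among them as the *anchor*. Of $i$ and $j$, the one closer to the anchor wins.
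3. If some items $a$ satisfy $i\gg a$ and $j\gg a$, choose a $\gg$-maximal one as the anchor. The one closer to the anchor loses.

Any case left open is decided arbitrarily. The prediction $\hat\pi$ sorts the items by their number of wins. All steps take polynomial time.

Ordering items by the similarity of their comparison profiles is the idea behind SerialRank (Fogel et al., 2016). Here similarity is used only locally, because items with very different weights can have nearly equal profiles.

## 5. Sample Complexity

Assumptions (A1)–(A3) are in force throughout this section. All proofs are in the supplementary material below.

### 5.1. Exact Recovery

**Definition 1:** The *oracle complexity* $N^\circ(\theta,\lambda)$ is the smallest sample size at which, for each pair $i\ne j$, some test distinguishes $(\theta,\lambda)$ from $(\theta^{i,j},\lambda)$ with both error probabilities at most $1/3$.

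The tests may depend on $\theta,\lambda,i,j$. Any method that finds the target with probability $2/3$ under every labeling of the items needs at least $N^\circ$ observations, even if it was designed for this one instance.

The first lemma is a quantitative version of the order preservation in Lemmas 2 and 3 of Ahmadi Fahandar et al. (2017).

**Lemma 2:** For distinct items $i,j,k,l$ and ranks $r<r'\le(1-1/B)K$,

$$P\big(\pi(i)=r,\ \pi(j)=r',\ |T_k-T_l|\ge1\big)\ge c/K^2. \tag{6}$$

Consequently $W_{i,j}\ge c$. Moreover, there is $c_1=c_1(B)>0$ such that $W_{i,j}-W_{j,i}\ge c_1\gamma(\theta_i-\theta_j)$ whenever $\theta_i>\theta_j$.

However irregular $\lambda$ is, the matrix $W$ is smooth in the weights.

**Lemma 3:** Under (A1) alone, there is a real polynomial $F(x,y)$ of degree at most $m=O(\ell)$ in each variable such that

$$|W_{i,j}-F(\theta_i,\theta_j)|\le\nu:=K^{-B}\qquad(i\ne j).$$

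On $\mathcal X^2$ we have $|F|\le C\ell^6$, and all first and second partial derivatives are bounded by $H=\ell^{11}$.

**Lemma 4:** If $\varepsilon\le\ell^{-2}$, then $\max_{i\ne j}|\hat W_{i,j}-W_{i,j}|\le\eta$ with probability at least $1-K^{-B}$.

Define the resolution of rule 1 and the *speed* at which profiles change by

$$w=\frac{4\eta}{c_1\gamma},\qquad s(x)=\max_{y\in\mathcal X}\max\{|\partial_1F(x,y)|,\ |\partial_2F(y,x)|\}.$$

**Lemma 5:** On the event of Lemma 4, suppose ACP decides a pair with $\delta=\theta_i-\theta_j>0$ wrongly. Then

$$\delta\le w\qquad\text{and}\qquad\delta\,s(\theta_i)\lesssim\eta+\delta(w+h).$$

Let $W^{i,j}$ be the matrix $W$ under $\theta^{i,j}$, and put

$$\Delta=\min_{i\ne j}\ \max_{k,l}\,|W_{k,l}-W^{i,j}_{k,l}|.$$

**Theorem 6:** Assume (A1)–(A3).

(a) For lists of any lengths, if $M\ge\ell^\kappa K/\Delta^2$, then ACP returns $\pi^*$ with probability at least $1-K^{-B}$.

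(b) For pairwise observations, $N^\circ(\theta,\lambda)\ge cK/\Delta^2$. Hence ACP returns $\pi^*$ with probability at least $1-K^{-B}$ whenever

$$N\ge\ell^{\kappa}\,N^\circ(\theta,\lambda).$$

In the example (5), $|W_{k,i}-W_{k,j}|\ge c|\theta_i-\theta_j|$ for $k\notin\{i,j\}$. Thus $\Delta\ge c/K$, and $\ell^\kappa K^3$ observations suffice.

### 5.2. Kendall Risk

Anchored comparisons are ineffective where the speed is small. The next lemma shows that this can happen around only one point.

**Lemma 7:** There is $x_0\in\mathcal X$ such that $|x-x_0|\lesssim s(x)+1/K$ for all $x\in\mathcal X$.

**Theorem 8:** Assume (A1)–(A3) and evenly spaced weights. For lists of any lengths, ACP satisfies

$$\mathbb E\,d(\hat\pi,\pi^*)\ \lesssim\ \sqrt{\frac KM}+\frac K{M\gamma^2}.$$

If $M\ge\ell^\kappa K^3/\gamma^2$, then $\hat\pi=\pi^*$ with probability at least $1-K^{-B}$.

Such a point does occur, and items on opposite sides of it are hard to tell apart. Let $Q$ and $Q'$ be the distributions of one list under $\theta$ and $\theta^{i,j}$, and put $\mathcal H^2_{i,j}=\sum_\tau(\sqrt{Q(\tau)}-\sqrt{Q'(\tau)})^2$.

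**Lemma 9:** There is $c_0=c_0(B)>0$ with the following property. For all integers $L\ge2$ and $g\ge1$ with $gL\le c_0K$, there are a fixed set $A=\{r,r+g,\dots,r+(L-1)g\}$ and a number $t^*$, not depending on the labeling of the items, such that:

- (A2) holds, and $\gamma=g(L+1)/(3K)$;
- $1/t^*$ is within $O(K^{-1/2})$ of the midpoint of $\mathcal X$;
- with $\psi(x)=\log x-t^*x$, for all $i\ne j$,

$$\mathcal H^2_{i,j}\le C\,\frac LK\Big[\big(\psi(\theta_i)-\psi(\theta_j)\big)^2+\gamma^2(\theta_i-\theta_j)^2\Big].$$

**Theorem 10:** Fix any set of evenly spaced weights. Let $\mathcal R(\lambda)$ be the minimax value of $\mathbb E\,d(\hat\pi,\pi^*)$, where the maximum is over assignments of these weights to the items and methods may know $\lambda$ and the set of weights.

(a) For every $\lambda$, even without (A2), and for $K\le M\le K^3/\ell^\kappa$, we have $\mathcal R(\lambda)\gtrsim\sqrt{K/M}$.

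(b) For each coarsening of Lemma 9 and $M\le cK^3/\gamma^2$,

$$\mathcal R(\lambda)\ge c\,\min\Big\{1,\ \sqrt{\frac KM}+\frac K{M\gamma^2}\Big\}.$$

Moreover, every method misses $\pi^*$ with probability at least $1/3$ under some assignment.

For lists of fixed length $L$, (A2) implies $\gamma\ge cL/K$. This follows from Jensen's inequality, since $v$ distinct ranks have mean distance at least $(v+1)/3$. For $L\le c_0K$, Lemma 9 therefore covers every possible order of magnitude of $\gamma$.

Up to polylogarithmic factors, Theorems 8 and 10 have three consequences for evenly spaced weights.

- In the range of Theorem 10(a), *every* coarsening with (A2) and $\gamma^4\ge K/M$ has optimal risk $\sqrt{K/M}$, as unbiased sampling does.
- For pairs at rank distance $g$ that satisfy (A2), the worst-case cost of exact recovery is $K^5/g^2$ observations. This quantifies the effect of rank distance seen by Ahmadi Fahandar et al. (2017).
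- Rank distance alone does not determine the cost of an instance. The adjacent ranks $(1,2)$ require $K^3$ observations, while the adjacent ranks of Lemma 9 require $K^5$. ACP attains both.

## 6. Summary and Conclusion

For densely spread PL weights and coarsenings satisfying (A2), we showed that ignorance of the coarsening costs at most a polylogarithmic factor in exact recovery from polynomially many pairs. For evenly spaced weights, we also determined the minimax Kendall risk up to such factors. Both results rest on using which items are observed, in addition to how they are ordered.

The guarantees are asymptotic in $K$. We have not optimized the logarithmic factors or tested the method on data. We do not know whether optimality on each instance extends to longer lists, to weights with large gaps, or to coarsenings concentrated on the bottom ranks.

## References

Ahmadi Fahandar, M., Hüllermeier, E., and Couso, I. Statistical inference for incomplete ranking data: The case of rank-dependent coarsening. *ICML*, 2017. arXiv:1712.01158.

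Azari Soufiani, H., Parkes, D., and Xia, L. Computing parametric ranking models via rank-breaking. *ICML*, 2014.

Chen, P., Gao, C., and Zhang, A. Y. Optimal full ranking from pairwise comparisons. *Annals of Statistics*, 2022. arXiv:2101.08421.

Coppersmith, D., Fleischer, L., and Rudra, A. Ordering by weighted number of wins gives a good ranking for weighted tournaments. *SODA*, 2006.

Diaconis, P. and Graham, R. L. Spearman's footrule as a measure of disarray. *J. Royal Statistical Society B*, 1977.

Fogel, F., d'Aspremont, A., and Vojnovic, M. Spectral ranking using seriation. *JMLR*, 2016. arXiv:1406.5370.

Fotakis, D., Kalavasis, A., and Stavropoulos, K. Aggregating incomplete and noisy rankings. *AISTATS*, 2021. arXiv:2011.00810.

Hajek, B., Oh, S., and Xu, J. Minimax-optimal inference from partial rankings. *NIPS*, 2014. arXiv:1406.5638.

Khetan, A. and Oh, S. Data-driven rank breaking for efficient rank aggregation. *JMLR*, 2016. arXiv:1601.05495.

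Pilliat, E., Carpentier, A., and Verzelen, N. Optimal rates for ranking a permuted isotonic matrix in polynomial time. arXiv:2310.01133, 2023.

Shah, D., Song, D., Xu, Z., and Yang, Y. Sample efficient reinforcement learning via low-rank matrix estimation. *NeurIPS*, 2020. arXiv:2006.06135.

Stojanovic, S., Jedra, Y., and Proutiere, A. Model-free low-rank reinforcement learning via leveraged entry-wise matrix estimation. arXiv:2410.23434, 2024.

Trefethen, L. N. *Approximation Theory and Approximation Practice*. SIAM, 2013.

Tropp, J. A. User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*, 2012.

Tsybakov, A. B. *Introduction to Nonparametric Estimation*. Springer, 2009.

Zhao, Z. and Xia, L. Composite marginal likelihood methods for random utility models. *ICML*, 2018. arXiv:1806.01426.

---

## Supplementary Material

By (A3) and $L\le K$, we have $\nu\le\varepsilon$. By (4),

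$$wh\le C\ell\eta. \tag{7}$$

### A. Proof of Lemma 2

Put $t_0=\log(4B)$, so each clock exceeds $t_0$ with probability at most $1/(4B)$. Let $\mathcal E$ be the event that

- $T_i,T_j\le t_0$;
- $T_k,T_l>t_0$ and $|T_k-T_l|\ge1$;
- at most $K/(2B)$ other clocks exceed $t_0$.

Independence and Markov's inequality give $P(\mathcal E)\ge c$. Hence there are ranks $p,p'$ with $P(\mathcal E,\pi(i)=p,\pi(j)=p')\ge c/K^2$. On this event, the clocks on ranks $p,p',r,r'$ are all at most $t_0$.

Fix a permutation of these ranks that sends $p$ to $r$ and $p'$ to $r'$. Move the items accordingly, leaving the sorted clock values in place. This map is injective, preserves Lebesgue measure, and leaves $T_k,T_l$ unchanged. It multiplies the density by at least $e^{-4Bt_0}$. This proves (6), and (A2) then gives $W_{i,j}\ge c$.

Let $\delta=\theta_i-\theta_j>0$. Since $S_p\le BK$, the ratio (2) is at most

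$$\Big(1+\frac{\delta(r'-r)}{BK}\Big)^{-1}\le1-\frac{\delta(r'-r)}{2BK}.$$

So every pair of ranks contributes a nonnegative amount to $W_{i,j}-W_{j,i}$. By (6), a pair with $r'\le(1-1/B)K$ contributes at least $c\lambda_{r,r'}\delta(r'-r)/K$. ∎

### B. Proof of Lemma 3

For $0<t<t'$ and angles $\alpha,\beta$, define

$$\chi(z)=(1-e^{-zt})e^{\mathrm i\alpha}+(e^{-zt}-e^{-zt'})e^{\mathrm i\beta}+e^{-zt'},$$

$$\Lambda=\sum_{r<r'}\lambda_{r,r'}\,e^{-\mathrm i(r-1)\alpha-\mathrm i(r'-r-1)\beta}.$$

Given $T_i=t$ and $T_j=t'$, the two ranks are determined by the numbers of other clocks in $(0,t]$ and $(t,t']$. Fourier inversion for these counts gives

$$q_{i,j}=\int\theta_ie^{-\theta_it}\,\theta_je^{-\theta_jt'}\,\Lambda\prod_{k\ne i,j}\chi(\theta_k)\,d\mu,$$

where $\mu$ is Lebesgue measure on $\{0<t<t'\}$ times the uniform distribution of the angles. We have $|\Lambda|\le1$ and $|\chi(\theta_k)|\le1$. For $\operatorname{Re}z\ge1/2$,

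$$|\chi'(z)|\le2|te^{-zt}|+2|t'e^{-zt'}|\le3.$$

Call $(t,t',\alpha,\beta)$ *good* if $|\chi|\ge1/2$ on $\mathcal X$. At any other point, (A1) and the derivative bound give $|\chi(\theta_k)|\le3/4$ for at least $cK/\ell$ items. These points contribute at most $e^{-cK/\ell}$ to $q_{i,j}$.

At a good point, $|\chi|\ge1/4$ within complex distance $1/12$ of $\mathcal X$. Therefore

$$\tilde F(z,z')=\int_{\text{good}}\frac{ze^{-zt}\,z'e^{-z't'}}{\chi(z)\chi(z')}\,\Lambda\prod_{k=1}^K\chi(\theta_k)\,d\mu$$

is holomorphic and bounded by $C$ for $z,z'$ in this neighborhood. Also $|q_{i,j}-\tilde F(\theta_i,\theta_j)|\le e^{-cK/\ell}$.

A function that is holomorphic and bounded by $C$ in the Bernstein ellipse of parameter $\rho$ has $k$-th Chebyshev coefficient at most $2C\rho^{-k}$ (Trefethen, 2013, Theorem 8.1). Our neighborhood contains such an ellipse for $\mathcal X$ with $\rho\ge1+c$. Applying the bound in both variables gives coefficients at most $4C\rho^{-k-l}$. Truncate at degree $m=\lceil C\ell\rceil$, take the real part, and multiply by $K^2$. For $C$ large enough, the resulting $F$ has error at most $\nu$.

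By Markov's polynomial inequality, a polynomial $f$ of degree at most $m$ satisfies $\|f'\|_\infty\le2Bm^2\|f\|_\infty$ on $\mathcal X$. Thus $|F|\ge\|F\|_\infty/2$ on a product of two subintervals of length $1/(8Bm^2)$. Each contains at least $cK/\ell^3$ weights. Since $W\ge0$ and $\sum_{i,j}W_{i,j}=K^2$, we obtain $\|F\|_\infty\le C\ell^6$. Further applications of Markov's inequality give the derivative bounds. ∎

### C. Proof of Lemma 4

**Noise.** The condition $\varepsilon\le\ell^{-2}$ gives $n\ge cN/\ell^2$ and $nL\ge K$. Let $Y$ be the full $K\times K$ matrix formed from one batch, so $\mathbb EY=W$.

All row and column sums of $X=X(\tau)$ are at most 1. By Cauchy-Schwarz, $XX^\top$ is dominated by the diagonal matrix of row sums, and $X^\top X$ by that of column sums. In particular $\|X\|\le1$. By Lemma 3, the expected row and column sums are at most $C\ell^6L/K$.

The matrix Bernstein inequality (Tropp, 2012, Theorem 1.6) states that a sum of independent centered $K\times K$ matrices of norm at most 2, with variance parameter $v$, has norm at least $u$ with probability at most $2K\exp(-u^2/(2v+4u/3))$. Here $v\le C\ell^6nL/K$. So with probability $1-o(1)$,

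$$\|Y-W\|\le C\ell^{4.5}K\varepsilon. \tag{8}$$

For a fixed vector $y$, we have $(Xy)_i^2\le\sum_kX_{i,k}y_k^2$. Hence

$$\operatorname{Var}(Yy)_i\le\frac{2K^2}{nL}\sum_kW_{i,k}y_k^2\le C\ell^8K\varepsilon^2\|y\|^2, \tag{9}$$

and the same holds for $Y^\top$.

**One round.** Fix $i\ne j$ and condition on $i\in I$, $j\in J$. Let $\mathbf F=(F(\theta_k,\theta_l))_{k\in I,l\in J}$ and $E_b=Y_b-\mathbf F$. The block has no diagonal entries of $W$, so the entries of $\mathbb EE_b$ are at most $\nu\le\varepsilon$ in absolute value. Therefore the last bound in (9) also applies to the second moments of $(E_by)_i$ and $(E_b^\top y)_j$. By (8), $\|E_1\|\le\sigma$ with probability $1-o(1)$.

Let $\Pi_I$ be the orthogonal projection onto the polynomials of degree at most $m$, evaluated at the weights in $I$. Define $\Pi_J$ likewise, so that $\mathbf F=\Pi_I\mathbf F=\mathbf F\Pi_J$.

By Hoeffding's inequality and a union bound, with probability $1-o(1)$ every subinterval of $\mathcal X$ of length $1/(8Bm^2)$ contains at least $cK/\ell^3$ weights from each of $I$ and $J$. Markov's polynomial inequality then gives $\sum_{k\in I}f(\theta_k)^2\ge cK\ell^{-3}\|f\|_\infty^2$ for $\deg f\le m$, and similarly for $J$. It follows that

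$$\|\Pi_Ie_i\|^2,\ \|\Pi_Je_j\|^2\le C\ell^3/K.$$

Condition on a split and a first batch with these properties. Since $\operatorname{rank}\mathbf F\le m+1$, Weyl's inequality gives $\operatorname{rank}Z\le m+1$. Also $\|Z\|\le1/\sigma$, and $ZY_1$ and $Y_1Z$ are orthogonal projections. Thus $\|Z\mathbf F\|,\|\mathbf FZ\|\le2$. Each of the five terms on the right of

$$\mathbf FZ\mathbf F-\mathbf F=(Y_1ZY_1-Y_1)-E_1ZY_1-Y_1ZE_1+E_1ZE_1+E_1$$

has norm at most $\sigma$. Now consider entry $(i,j)$ of

$$Y_2ZY_3-\mathbf F=(\mathbf FZ\mathbf F-\mathbf F)+E_2Z\mathbf F+\mathbf FZE_3+E_2ZE_3.$$

- The first term is at most $5\sigma\|\Pi_Ie_i\|\|\Pi_Je_j\|\le C\ell^8\varepsilon$ in absolute value.
- Since $\|Z\mathbf Fe_j\|\le2\|\Pi_Je_j\|$, the second has second moment at most $C\ell^{11}\varepsilon^2$. The third is symmetric.
- Applying (9) first to $E_2$ and then to $E_3$, the fourth has second moment at most $(C\ell^8K\varepsilon^2)^2\|Z\|_{\mathrm{Frob}}^2\le C\ell^7\varepsilon^2$.

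So, given $i\in I$ and $j\in J$, the round estimates $W_{i,j}$ within $\eta$ with probability at least $0.9$.

**Median.** Each round independently gives an accurate estimate of $W_{i,j}$ with probability at least $0.9/4$, and an inaccurate one with probability at most $0.1/4$. By Hoeffding's inequality, the accurate estimates form a strict majority except with probability $e^{-\ell^2/50}$. A union bound over pairs completes the proof. ∎

### D. Proof of Lemma 5

By Lemma 2, $a\gg b$ implies $\theta_a>\theta_b$, and $\theta_a-\theta_b>w$ implies $a\gg b$. So $\gg$ is acyclic, rule 1 makes no errors, and $\delta\le w$.

If no anchor exists, then $\mathcal X\subseteq[\theta_j-w,\theta_i+w]$. Hence $w\ge1/(3B)$ and $s(\theta_i)\le H\lesssim w$, which proves the claim.

Suppose rule 2 is used with anchor $a$; rule 3 is symmetric. We claim that $\theta_i<\theta_a\le\theta_i+2w+h$. If the upper bound failed, (A1) would provide an item $a'$ with weight in $(\theta_i+w,\theta_i+w+h]$. Then $a\gg a'$, $a'\gg i$ and $a'\gg j$, contradicting minimality. Thus $[\theta_j,\theta_a]$ lies within $\rho=3w+h$ of $\theta_i$.

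If $s(\theta_i)\le8H\rho$, we are done, so assume otherwise. Let

$$\Phi(x)=\big(F(x,\theta_k),F(\theta_k,x)\big)_{k\notin\{a,i,j\}},\qquad v=\|\Phi'(\theta_i)\|_\infty .$$

Every point of $\mathcal X$ is within $4h$ of a weight $\theta_k$ with $k\notin\{a,i,j\}$. Therefore $v\ge s(\theta_i)-4Hh\ge s(\theta_i)/2$. On $[\theta_j,\theta_a]$,

$$\|\Phi'(x)-\Phi'(\theta_i)\|_\infty\le H\rho\le v/4.$$

In particular, $\|\Phi(\theta_a)-\Phi(\theta_i)\|_\infty\ge\frac34v(\theta_a-\theta_i)$.

Let $f$ be a coordinate of $\Phi$ or $-\Phi$ for which $f(\theta_a)-f(\theta_i)$ equals this norm. Then $f'(\theta_i)\ge v/2$, so $f'\ge v/4$ on $[\theta_j,\theta_a]$. Consequently

$$\|\Phi(\theta_a)-\Phi(\theta_j)\|_\infty\ge f(\theta_a)-f(\theta_j)\ge\|\Phi(\theta_a)-\Phi(\theta_i)\|_\infty+\delta s(\theta_i)/8.$$

The distances used by ACP differ from these two norms by at most $2(\eta+\nu)\le4\eta$ each. A wrong decision therefore requires $\delta s(\theta_i)\le64\eta$. ∎

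### E. Proof of Theorem 6

(a) Since $\Delta\le C\ell^6$, the hypothesis gives $\varepsilon\le\ell^{-2}$ for $\kappa$ large. On the event of Lemma 4, suppose a pair with $\delta=\theta_i-\theta_j>0$ is decided wrongly. Let $i'$ follow $i$ directly in $\pi^*$, and put $\delta'=\theta_i-\theta_{i'}$. Then $\delta'\le\delta\le w$ and $\delta'\le h$. Multiplying the bound of Lemma 5 by $\delta'/\delta$ and using (7),

$$\delta's(\theta_i)\lesssim\eta+\delta'(w+h)\le\eta+2wh\lesssim\eta.$$

Exchanging $i$ and $i'$ moves each argument of $F$ either not at all or between $\theta_i$ and $\theta_{i'}$. As $s$ is $H$-Lipschitz and $\delta'^2\le wh$,

$$\Delta\le2\delta'\big(s(\theta_i)+H\delta'\big)+2\nu\lesssim\eta\lesssim\varepsilon.$$

For $\kappa$ large, this contradicts $M\ge\ell^\kappa K/\Delta^2$. Thus every pair is decided correctly and $\hat\pi=\pi^*$.

(b) Take a pair $i,j$ attaining $\Delta$. The distributions $Q$ and $Q'$ differ on at most $4K$ ordered pairs, on each by at most $\Delta/K^2$. All their probabilities are at least $c/K^2$ by Lemma 2. Hence

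$$\mathrm{KL}(Q'\|Q)\le\chi^2(Q'\|Q)\le C\Delta^2/K.$$

A test with both errors at most $1/3$ requires total variation distance at least $1/3$ between the two samples. Pinsker's inequality gives $N^\circ\ge cK/\Delta^2$. Now apply (a) with $M=2N$. ∎

### F. Proof of Lemma 7

It suffices to prove, for $x<y$ in $\mathcal X$, that

$$s(x)+s(y)\ge c(y-x)-\ell^\kappa/K. \tag{10}$$

The lemma then follows by taking $x_0$ to be a minimizer of $s$. We may assume $y-x\ge20h$.

Choose items $i,i'$ with weights in $[x,x+3h]$ and $\delta=\theta_{i'}-\theta_i\ge h$. Choose $j,j'$ in the same way in $[y-3h,y]$. Draw a pair of ranks from $(\lambda_{r,r'})$ independently of the clocks, and let $\Omega$ be the event that it equals $(\pi(i),\pi(j))$. Then $P(\Omega)=q_{i,j}$, and (3) gives

$$q_{i',j}=\mathbb E\big[\mathbb I_\Omega\,e^{-\delta(T_i-T_{i'})}\big].$$

Expand the exponential to first order. We have $K^2P(\Omega)\lesssim1$ and $\delta\le3h$. Clocks above $\ell^2$ contribute at most $\delta^2e^{-c\ell^2}$ to the remainder. Dividing by $\delta$ and using Lemma 3, we obtain

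$$\partial_1F(x,y)=K^2\,\mathbb E[\mathbb I_\Omega(T_{i'}-T_i)]+O(\ell^\kappa/K).$$

In the same way,

$$\partial_2F(x,y)=K^2\,\mathbb E[\mathbb I_\Omega(T_{j'}-T_j)]+O(\ell^\kappa/K).$$

Since $T_i<T_j$ on $\Omega$, subtraction yields

$$s(x)+s(y)\ge K^2\,\mathbb E[\mathbb I_\Omega(T_{i'}-T_{j'})]-\ell^\kappa/K.$$

Exchanging the values of $T_{i'}$ and $T_{j'}$ does not affect $\Omega$. Condition on everything except which of these two items has which value, and put $u=|T_{i'}-T_{j'}|$. By (3), the conditional mean of $T_{i'}-T_{j'}$ is

$$u\tanh\big((\theta_{j'}-\theta_{i'})u/2\big).$$

This is nonnegative, and it is at least $c(y-x)$ when $u\ge1$. By (6) and (A2), $K^2P(\Omega,u\ge1)\ge c$. This proves (10). ∎

### G. Proof of Theorem 8

The risk bound is trivial if $\varepsilon>\ell^{-2}$. Otherwise, failure of the event of Lemma 4 contributes at most $K^{-B}\le\varepsilon$ to the risk. On that event, Lemmas 5 and 7 and (7) show that a wrong pair with $\delta=\theta_i-\theta_j>0$ satisfies

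$$\delta\,\big(|\theta_i-x_0|+1/K\big)\lesssim\eta+w^2+wh\lesssim\eta+w^2.$$

By even spacing, at most $BKu$ weights lie in $[\theta_i-u,\theta_i)$. So the number $D$ of wrong pairs satisfies

$$D\lesssim K(\eta+w^2)\sum_i\frac1{|\theta_i-x_0|+1/K}\lesssim K^2\Big(\varepsilon+\frac{\varepsilon^2}{\gamma^2}\Big).$$

We pass to a ranking as in Coppersmith et al. (2006). The vector whose entries are one plus the number of losses is within $2D$ of $\pi^*$ in $\|\cdot\|_1$. Sorting produces a permutation nearest to this vector. Hence $\|\hat\pi-\pi^*\|_1\le4D$, and (1) gives the risk bound.

Finally, Lemma 2 gives $\Delta\ge c\gamma/K$, so the claim on exact recovery follows from Theorem 6(a). ∎

### H. Proof of Lemma 9

Let $\bar x$ be the midpoint of $\mathcal X$ and $T_{(p)}$ the $p$-th smallest clock. Set

$$r=\Big\lceil\sum_k(1-e^{-\theta_k/\bar x})\Big\rceil,\qquad t^*=\mathbb E\,T_{(r)},\qquad G=gL.$$

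Since $1/B\le\theta_k/\bar x\le2$, we have $cK\le r\le0.87K$. Take $c_0\le1/(20B)$ sufficiently small. Then $A$ lies in the first $0.9K$ ranks, which gives (A2) and the value of $\gamma$. Note that $L\le G\le3\gamma K$.

All PL denominators that we estimate below are at least $K/10$. In particular, given the first $r-1$ items and their clocks, any specified item is listed with probability at most $CL/K$.

**Step 1: Order statistics.** Let $U$ be a set that omits at most $L+1$ items, and let $p\in\{r-2,r-1,r\}$. Let $V$ be the $p$-th smallest clock in $U$, let $R$ be the set of items of $U$ with later clocks, and let $S$ be their total weight. Put

$$\xi=\sqrt K\,|V-\mathbb EV|+|S-\mathbb ES|/\sqrt K.$$

We claim that, for each fixed $b$ and large $K$,

$$|\mathbb EV-t^*|\le C\,\frac{K-|U|+1}{K},\qquad\mathbb E\,e^{b\xi}\le C_b. \tag{11}$$

The first bound holds because $T_{(r-2)}\le V\le T_{(r+K-|U|)}$, and the spacings in this range have mean at most $10/K$.

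For the second, let $n(t)$ count the clocks of $U$ up to time $t$, and define $t_U$ by $\mathbb E\,n(t_U)=p$. Then $t_U\le C$, and $\mathbb E\,n(t)$ has derivative at least $cK$ on $[0,t_U+1]$. Hoeffding's inequality gives

$$P\big(\sqrt K|V-t_U|>z\big)\le2e^{-cz^2}\qquad(0\le z\le\sqrt K).$$

Together with $P(V>t)\le2^Ke^{-tK/10}$, this bounds the exponential moments of $\sqrt K|V-t_U|$.

Next, $S$ differs from $\sum_{k\in U}\theta_k\mathbb I(T_k>t_U)$ by at most $B|n(t_U)-p|$. This sum and $n(t_U)$ are both sub-Gaussian about their means at scale $\sqrt K$. This proves (11). Taking $U=[K]$ and $p=r$ also gives $t^*=1/\bar x+O(K^{-1/2})$.

**Step 2: The likelihood ratio.** Put $\delta=\theta_j-\theta_i$. A list containing neither $i$ nor $j$ has $Q'=Q$. For a list containing both, (2) gives $Q'/Q=1+O(|\delta|\gamma)$, so these lists contribute at most $C(L/K)\delta^2\gamma^2$ to $\mathcal H^2_{i,j}$. By symmetry, it remains to treat lists $\tau$ that contain $i$ but not $j$.

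Apply Step 1 with $U=[K]\setminus(\tau\cup\{j\})$ and $p=r-2$. The law of $(V,R)$ is the same under $\theta$ and $\theta^{i,j}$. If $\tau$ is observed, all its clocks exceed $V$. Let $\Theta$ be the total weight of $\tau$. Distinguishing whether $T_j<V$, memorylessness gives

$$\omega:=P(\tau\text{ is observed}\mid V,R)=e^{-\Theta V}\big[(1-e^{-\theta_jV})P_1+e^{-\theta_jV}P_2\big].$$

Here $P_1$ is the probability that a PL ranking of $R\cup\tau$ shows $\tau$ on the ranks $A-(r-1)$. Likewise, $P_2$ is the probability that a PL ranking of $R\cup\tau\cup\{j\}$ shows $\tau$ on $A-(r-2)$. Both sets of ranks lie in $[G+1]$. Primes denote the same quantities under $\theta^{i,j}$. Uniformly in $R$,

$$P_1=\Big(\prod_{k\in\tau}\theta_k\Big)S^{-L}e^{O(L\gamma)}, \tag{12}$$

$$P_2=P_1\,(1+O(\gamma)), \tag{13}$$

$$P_b'=(\theta_j/\theta_i)\,P_b\,(1+O(|\delta|\gamma)),\qquad b=1,2. \tag{14}$$

To prove (12), compare each ranking counted by $P_1$ with its restriction to $R$. Every order of $R$ arises exactly once. In the ratio of their probabilities, each listed item $k$ contributes $(\theta_k/S)e^{O(\gamma)}$. At most $G$ unlisted items contribute $e^{O(L/K)}$ each, and the others contribute 1.

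To prove (13), fix the rank of $j$ in a ranking counted by $P_2$, and delete $j$. The list then occupies $A-(r-1)$ with some initial segment of these ranks increased by one. At most $L$ fixed adjacent transpositions restore $A-(r-1)$. By (2), the probability of showing $\tau$ on the shifted ranks is therefore $P_1e^{O(L/K)}$.

Given the order of the other items, $j$ takes any specified rank in $[G+1]$ with probability $O(1/K)$. So the rankings with $j$ among the first $G+1$ items contribute $O(\gamma)P_1$. With conditional probability $1-O(\gamma)$, item $j$ comes later, and then the shifted set is always $A-(r-2)$. This proves (13).

To prove (14), sum the PL products over the first $G+1$ choices. The exchange multiplies each denominator by $1+O(|\delta|/K)$. It multiplies the product of the numerators by $\theta_j/\theta_i$, unless $j$ is among these choices. In that case the factor is $1=(\theta_j/\theta_i)(1+O(|\delta|))$, and such terms make up a fraction $O(\gamma)$ of $P_2$.

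Since $|e^{-\theta_iV}-e^{-\theta_jV}|\le|\delta|$, equations (13) and (14) give

$$\omega'=\omega\,(\theta_j/\theta_i)\,e^{-\delta V}(1+O(|\delta|\gamma)).$$

Taking expectations,

$$\frac{Q'(\tau)}{Q(\tau)}=e^{\psi(\theta_j)-\psi(\theta_i)}(1+O(|\delta|\gamma))(1+\zeta_\tau),\qquad\zeta_\tau=\frac{\mathbb E[\omega\,(e^{-\delta(V-t^*)}-1)]}{\mathbb E\,\omega}. \tag{15}$$

**Step 3: The remainder.** We show that, summing over these lists,

$$\sum_\tau Q(\tau)\,\zeta_\tau^2\le C(L/K)\,\delta^2\gamma^2. \tag{16}$$

Suppose first that $\gamma\ge K^{-1/2}$. When $\tau$ is observed, $V$ equals $T_{(r-2)}$ or $T_{(r-1)}$. By Jensen's inequality, the sum is at most

$$\sum_{p\in\{r-2,r-1\}}\mathbb E\Big[\mathbb I(i\text{ is listed})\big(e^{-\delta(T_{(p)}-t^*)}-1\big)^2\Big].$$

Condition on the first $r-1$ items and their clocks, and use (11) with $U=[K]$. This gives the bound $C(L/K)\delta^2/K$, and hence (16).

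Now suppose $\gamma<K^{-1/2}$. Then $u=L/\sqrt K\le3$ and $L\gamma\le u$. By (12) and (13),

$$\omega=\omega_0\,e^{O(u(\xi+1))}$$

for a constant $\omega_0$ depending on $\tau$. By (11) and Jensen's inequality, $\mathbb E\omega\ge c\omega_0$. Also by (11),

$$\big|\mathbb E[\omega(V-\mathbb EV)]\big|=\big|\mathbb E[(\omega-\omega_0)(V-\mathbb EV)]\big|\le C\omega_0\,u/\sqrt K=C\omega_0L/K.$$

Moreover, $|\mathbb EV-t^*|\le CL/K$, so $|V-t^*|\le(\xi+C)/\sqrt K$ and

$$\mathbb E\big[\omega\,(V-t^*)^2e^{B|V-t^*|}\big]\le C\omega_0/K.$$

Taylor's formula yields $|\zeta_\tau|\le C|\delta|L/K+C\delta^2/K\le C|\delta|\gamma$. The lists in question have total probability at most $CL/K$, so (16) follows.

Finally, $(\sqrt{Q'}-\sqrt Q)^2\le Q\,(Q'/Q-1)^2$, and $\psi$ is bounded on $\mathcal X$. Equations (15) and (16) now give the lemma. ∎

### I. Proof of Theorem 10

We use Assouad's method (Tsybakov, 2009). Let $\mathcal P$ be a nonempty set of disjoint pairs with $N\mathcal H^2_{i,j}\le1/9$. Exchange the weights within each pair independently with probability $1/2$. Two assignments that differ in one pair give samples at total variation distance at most $(N\mathcal H_{i,j}^2)^{1/2}\le1/3$.

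Exact recovery therefore fails with probability at least $1/3$ under some assignment. Also, the expected rank error of an item in a pair is at least one third of the distance between its two possible ranks. By (1) and even spacing,

$$\mathcal R(\lambda)\ge\frac cK\sum_{\{i,j\}\in\mathcal P}|\theta_i-\theta_j|. \tag{17}$$

We also use *block matchings*. If $C/K\le u\le y$, any subinterval of $\mathcal X$ of length $y$ contains $cyK$ disjoint pairs of weights at distances in $[cu,u]$. To find them, form consecutive blocks of $2\lfloor uK/(4B)\rfloor$ weights and match the two halves of each block in order.

(a) Let $\delta=\theta_j-\theta_i$ with $|\delta|\le\ell^{-2}$. Lists containing neither item have equal probabilities. By (3) and Jensen's inequality,

$$\mathcal H^2_{i,j}\le\mathbb E\Big[\mathbb I(i\text{ or }j\text{ is listed})\big(e^{-\delta(T_i-T_j)}-1\big)^2\Big]\lesssim\frac LK\,\delta^2.$$

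For the last step, Lemma 3 gives $P(i\text{ is listed})=\frac L{2K^2}\sum_k(W_{i,k}+W_{k,i})\lesssim L/K$, and clocks above $\ell^2$ contribute at most $\delta^2e^{-c\ell^2}$.

Take a block matching of $\mathcal X$ with $u=\varepsilon/\ell^{\kappa'}$, for a sufficiently large absolute constant $\kappa'$. The assumed range of $M$ ensures $C/K\le u\le\ell^{-2}$. Then $N\mathcal H^2_{i,j}\le1/9$, and (17) gives $\mathcal R(\lambda)\ge cu\gtrsim\varepsilon$.

(b) Put $x^*=1/t^*$. The interval of radius $1/(4B)$ around $x^*$ lies in $\mathcal X$, and $|\psi'(x)|\asymp|x-x^*|$ on $\mathcal X$. Let

$$u=c_2\min\{1,\varepsilon/\gamma\},$$

with $c_2=c_2(B)$ sufficiently small. If the constant in $M\le cK^3/\gamma^2$ is then chosen small enough, $uK$ exceeds any required constant.

*Case $u\le\gamma$.* Take a block matching of $[x^*-\gamma,x^*+\gamma]$. It has at least $c\gamma K$ pairs. Each has distance $\asymp u$ and satisfies $|\psi(\theta_i)-\psi(\theta_j)|\le C\gamma u$.

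*Case $u>\gamma$.* For $x\in[x^*+u,x^*+2u]$, let $x^-<x^*$ solve $\psi(x^-)=\psi(x)$. For small $c_2$, we have $x^-\in\mathcal X$ and $x^*-x^-\asymp u$, and the map $x\mapsto x^-$ has derivative of absolute value $\asymp1$. Pair each weight $x$ in this interval with the weight nearest to $x^-$. Each weight is selected $O(1)$ times, so at least $cuK$ of these pairs are disjoint. Each has distance $\asymp u$ and satisfies $|\psi(\theta_i)-\psi(\theta_j)|\le Cu/K\le C\gamma u$.

In both cases, Lemma 9 gives

$$N\mathcal H^2_{i,j}\le C\gamma^2u^2/\varepsilon^2\le Cc_2^2\le1/9.$$

By (17),

$$\mathcal R(\lambda)\ge c\,u\max\{\gamma,u\}\ge c\min\{1,\ \varepsilon+\varepsilon^2/\gamma^2\}.\qquad∎$$
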